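# Parameter-robust optimal adaptivity for the Stokes–Darcy problem with the Darcy equation in primal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an adaptive finite element solver for the primal Stokes–Darcy problem that attains the best convergence rate available on bisection meshes, with constants independent of viscosity, permeability and slip coefficient. The geometry is a fixed polygon or polyhedron with no-slip and traction boundaries, the permeability is a scalar constant in each porous block, and errors and data are measured in weighted norms. For a flat interface with matching boundary conditions, the discretization is the standard Taylor–Hood scheme. Otherwise it carries an additional interface unknown. The best rate is itself uniform in the parameters: it is algebraic in three dimensions, and in two dimensions the error is $O(N^{-r/2})$ for $N$ cells, degree $r$ and smooth data. With a known randomized preconditioner, the total work is linear in $N$ up to logarithmic factors.

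## 1. Introduction

This work concerns the total cost of computing a viscous flow coupled to a porous medium. The main contribution is a proof that the whole computation, including mesh design and error control, can be made independent of the material parameters.

Darcy numbers in applications range over many orders of magnitude. Boon, Koch, Kuchta and Mardal [1] showed that the primal Stokes–Darcy problem is uniformly well posed in a norm with a fractional interface term, and they derived robust preconditioners from it. Scalable realizations were studied in [2], and preconditioners without fractional operators are known for mixed and hybridized discretizations [3, 4]. These results concern the linear system on a *given* mesh. They leave open how many unknowns a prescribed accuracy requires as the permeability vanishes, and whether a suitable mesh can be found automatically.

Residual estimators for the coupled problem were derived in [5, 6], without uniformity in the parameters. For fixed parameters, optimality of adaptive methods can be approached through the axioms of [7] and Feischl's quasi-orthogonality theorem [8]. Robust estimators and uniform error reduction are known for scalar reaction–diffusion problems [9, 10]. We know of no parameter-uniform optimality or complexity result for Stokes–Darcy flow.

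Let $N(\varepsilon)$ be the least number of cells that must be added to the initial mesh to make the accuracy $\varepsilon$ attainable. Under assumptions (G1)–(G3) below, our solver reaches the accuracy $C\varepsilon$ after adding at most
$$C\sum_{j\ge0}N(c\,2^j\varepsilon)\tag{1.1}$$
cells. For normalized data, we further prove
$$N(\varepsilon)\le C\varepsilon^{-1/s_0}\quad(d=2,3,\ L^2\text{ data}),\qquad N(\varepsilon)\le C\varepsilon^{-2/r}\quad(d=2,\ H^{r-1}\text{ data}).\tag{1.2}$$
The positive constants $c,C,s_0$ and the algorithmic parameters do not depend on the material parameters. In two dimensions, a single family of graded meshes achieves (1.2) for all parameter values.

The proof has three ingredients. The first is a discretization with nested spaces that is uniformly stable on all bisection meshes, in a local and mesh-independent norm. The second is a robust estimator whose weights all decrease under refinement. The third is a uniform regularity estimate, whose corner part we deduce from the convergence of the method.

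Several ideas are borrowed. The balancing of weights comes from optimal control [11], and the resulting terms resemble those of Robin–Robin methods [12]. The interface unknown acts as a projection stabilization, cf. [13]. Differentiated residuals are familiar from boundary elements [14]. Section 3.2 adapts known arguments [7, 8, 15], which we include in order to track the constants.

Section 2 introduces the problem and the solver. Section 3 develops the abstract theory and verifies its assumptions. The bounds (1.1) and (1.2) are proved in Section 4.

## 2. Problem formulation

Let $\Omega_S\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. Let $\Omega_D$, disjoint from $\Omega_S$, be a finite union of such polytopes with pairwise disjoint closures. We call them *blocks*. Each block shares a boundary part of positive measure with $\Omega_S$, and these parts form the interface $\Gamma$. The normal $\mathbf n$ on $\Gamma$ points out of $\Omega_S$, and the subscripts $n,\tau$ denote normal and tangential parts.

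With the symmetric gradient $\nabla^s$ and the stress $\sigma_S=2\mu\nabla^su_S-p_SI$, the equations are
$$-\nabla\cdot\sigma_S=f_S,\quad\nabla\cdot u_S=0\ \text{ in }\Omega_S,\qquad-\nabla\cdot(\mu^{-1}k\nabla p_D)=f_D\ \text{ in }\Omega_D,$$
$$(\sigma_S\mathbf n)_\tau=-\mu\alpha k^{-1/2}u_{S,\tau},\quad(\sigma_S\mathbf n)_n=-p_D,\quad u_{S,n}=-\mu^{-1}k\,\partial_np_D\ \text{ on }\Gamma.$$
The outer boundary carries homogeneous conditions: no slip on $\Gamma_S^u$, no traction on $\Gamma_S^\sigma$, zero pressure on $\Gamma_D^p$, and no flux on the rest of $\partial\Omega_D\setminus\Gamma$. We make the following assumptions.

- **(G1)** $\Gamma_S^u$ and $\Gamma_S^\sigma$ have positive measure.
- **(G2)** $\mu>0$ and $\alpha\ge0$ are constant, and $k>0$ is constant on each block. On blocks without a pressure boundary, $k\le1$.
- **(G3)** The initial conforming simplicial mesh $\mathcal T_0$ resolves the geometry and satisfies the matching condition for newest vertex bisection [16]. Its facets on $\partial\Omega_S$ are grouped into relatively open flat *faces*, each with one normal and one boundary type. Every such facet has an *inner vertex*, that is, a vertex inside its face. Every cell in $\Omega_S$ has a vertex inside $\Omega_S$.

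A barycentric subdivision enforces (G3), and the vertex conditions are inherited under bisection. A *mesh* always means a conforming bisection refinement of $\mathcal T_0$. The faces on $\Gamma$ are denoted by $\Gamma_i$.

### 2.1. Two variational formulations

We rescale the problem by setting
$$u=\mu^{1/2}u_S,\quad p=\mu^{-1/2}p_S,\quad\psi=(k/\mu)^{1/2}p_D,\quad w=k^{-1/2},\quad\beta=\alpha k^{-1/2}.$$
The scaled data are $f=\mu^{-1/2}f_S$ in $\Omega_S$ and $f=(\mu/k)^{1/2}f_D$ in $\Omega_D$.

Let $Y$ be the space of $H^1$ pairs $y=(u,\psi)$ satisfying the Dirichlet conditions, with test functions $y'=(v,\chi)$. Put $\gamma y=(u_n,\psi)|_\Gamma$ and $J(m_1,m_2)=(m_2,-m_1)$. The *Trace formulation* of [1] has the right-hand side $(f,y')$ and, up to signs, the form
$$\begin{aligned}\mathcal A_0((y,p),(y',q))={}&2(\nabla^su,\nabla^sv)+(\nabla\psi,\nabla\chi)-(p,\nabla\cdot v)+(q,\nabla\cdot u)\\&+(\beta u_\tau,v_\tau)_\Gamma+(wJ\gamma y,\gamma y')_\Gamma .\end{aligned}$$
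It is uniquely solvable, by coercivity on solenoidal fields and the Stokes inf-sup condition.

The *augmented formulation* adds a copy $m$ of the trace. On $X=Y\times L^2(\Omega_S)\times L^2(\Gamma)^2$, with $x=(y,p,m)$ and $x'=(y',q,m')$, it reads
$$\mathcal A(x,x'):=\mathcal A_0((y,p),(y',q))+\big(w(I-J)(\gamma y-m),\gamma y'-m'\big)_\Gamma=(f,y').\tag{2.1}$$
Testing with $m'$ gives $m=\gamma y$, so the two formulations are equivalent. We use the norm
$$\|x\|_X^2=\|\nabla y\|^2+\|p\|^2+|y|_W^2+\|w^{1/2}m\|_\Gamma^2,\qquad|y|_W^2=\|\beta^{1/2}u_\tau\|_\Gamma^2+\|w^{1/2}\gamma y\|_\Gamma^2.\tag{2.2}$$
It controls the viscous, frictional and Darcy dissipation as well as $\mu^{-1}\|p_S\|^2$.

Fix $r\ge2$. On a mesh $\mathcal T$, we use continuous elements of degree $r$ for $u$ and $\psi$, and of degree $r-1$ for $p$. Both components of $m$ lie in a space $M_{\mathcal T}$, for which there are two choices.

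- **(M1)** In general, $M_{\mathcal T}$ consists of the piecewise polynomials of degree $r-1$ that are continuous on each closed face separately.
- **(M2)** If $\Gamma$ is a single face and $\overline\Gamma\cap\overline{\Gamma_S^u}=\overline\Gamma\cap\overline{\Gamma_D^p}$, we may instead take the trace space of the discrete $\psi$.

The resulting spaces $X_{\mathcal T}\subset X$ are nested, and $x_{\mathcal T}$ denotes the Galerkin solution of (2.1). Under (M2), the discrete solution satisfies $m=\gamma y$. For $r=2$, the method is then the $\mathbf P_2$-$P_1$-$P_2$ scheme of [1].

### 2.2. Motivating example

**Example 2.1.** Let $\Omega_S=(0,1)\times(1,2)$ and $\Omega_D=(0,1)^2$. Let the lateral walls be no-slip for the fluid and impermeable for the porous medium, a configuration outside the theory of [1]. Discretize $\mathcal A_0$ without augmentation on any fixed mesh.

The trace space of $\psi$ has two more dimensions than that of $u_n$. Hence some discrete $\psi_0$ has a nonzero trace orthogonal to every discrete $v_n$. For the trial function with $u=0$, $p=0$ and $\psi=\psi_0$, the form reduces to $(\nabla\psi_0,\nabla\chi)$, which does not depend on $k$. The norm of this function grows like $k^{-1/4}$ in (2.2), and like $k^{-1/2}$ in the fractional norm of [1]. In both norms, the discrete inf-sup constant therefore tends to zero with $k$. The choice (M1) removes this defect.

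### 2.3. The adaptive solver

For $z=(y,p,m)\in X_{\mathcal T}$, let $\sigma=2\nabla^su-pI$. The cell residual $\rho_T$ is $f+\nabla\cdot\sigma$ in $\Omega_S$ and $f+\Delta\psi$ in $\Omega_D$. The facet residual $\rho_F$ is the normal jump of $\sigma$ or $\nabla\psi$ inside the subdomains, the normal trace on Neumann facets, and zero on all other facets. On $\Gamma$, we set
$$\rho_m=\gamma y-m,\qquad\rho_\tau=(\sigma\mathbf n)_\tau+\beta u_\tau,\qquad\rho_\gamma=\big((\sigma\mathbf n)_n,-\partial_n\psi\big)+w(Jm+\rho_m).$$
With $h=h_T=|T|^{1/d}$ and the facetwise tangential gradient $\nabla_\Gamma$, define
$$\begin{aligned}\eta_{\mathcal T}(z;T)^2={}&h^2\|\rho_T\|_T^2+h\|\rho_F\|_{\partial T}^2+h^2\|\nabla(\nabla\cdot u)\|_{T\cap\Omega_S}^2\\&+\sum_{F\subset\partial T\cap\Gamma}\Big(\frac{h^3}{1+\beta h}\|\nabla_\Gamma\rho_\tau\|_F^2+\frac{h^3}{1+wh}\|\nabla_\Gamma\rho_\gamma\|_F^2+wh^2\|\nabla_\Gamma\rho_m\|_F^2\Big).\end{aligned}\tag{2.3}$$
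Without the derivatives, the weights would be $h/(1+\beta h)$, $h/(1+wh)$ and $w$, which do not decrease uniformly under refinement.

For $\mathcal S\subset\mathcal T$, let $\eta_{\mathcal T}(z;\mathcal S)$ be the $\ell^2$-sum of the indicators over $\mathcal S$. We write $\eta_{\mathcal T}(\mathcal S)=\eta_{\mathcal T}(x_{\mathcal T};\mathcal S)$ and $\eta_{\mathcal T}=\eta_{\mathcal T}(\mathcal T)$. A subscript $\mathcal T_\ell$ is shortened to $\ell$.

**Algorithm 2.2.** Given a tolerance $\varepsilon$ and parameters $\theta,\delta>0$, repeat for $\ell=0,1,\dots$

1. Compute $\tilde x_\ell\in X_\ell$ with $\|x_\ell-\tilde x_\ell\|_X\le\delta\varepsilon$.
2. If $\tilde\eta_\ell:=\eta_\ell(\tilde x_\ell;\mathcal T_\ell)\le\varepsilon$, set $L=\ell$ and stop.
3. Select a smallest set $\mathcal M_\ell\subset\mathcal T_\ell$ with $\eta_\ell(\tilde x_\ell;\mathcal M_\ell)\ge\theta\tilde\eta_\ell$.
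4. Let $\mathcal T_{\ell+1}$ be the coarsest refinement of $\mathcal T_\ell$ in which all cells of $\mathcal M_\ell$ are bisected.

To state the benchmark, let $x$ be the exact solution and $\Pi$ the cellwise $L^2$-projection onto polynomials of degree $r-2$. Set $\operatorname{osc}_{\mathcal T}=\|h(f-\Pi f)\|$ and
$$\mathcal E(\mathcal T)=\min_{z\in X_{\mathcal T}}\|x-z\|_X+\operatorname{osc}_{\mathcal T},\qquad N(\varepsilon)=\min\{\#\mathcal T-\#\mathcal T_0:\mathcal E(\mathcal T)\le\varepsilon\}.$$

## 3. Abstract setting

We first derive optimality from five properties, and then verify them uniformly in the parameters.

### 3.1. Notation and preliminaries

The constants $c,C$ and those hidden in $\lesssim$ and $\eqsim$ depend only on the geometry, $\mathcal T_0$, $r$ and, where relevant, the algorithmic parameters. By (G1) and (G2), $\|y\|_{H^1}\lesssim\|x\|_X$. The restrictions of (2.2) to a set $\omega$ are written $\|x\|_{X(\omega)}$ and $|y|_{W,\omega}$. The hat function of a vertex $a$ is $\varphi_a$. The patch $\omega_T$ is the union of the cells that touch $T$ and lie in the same subdomain.

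We use the following known results.

- **(F1)** All meshes are uniformly shape regular, and uniform bisections of $\mathcal T_0$ are conforming. Successive refinements of marked sets satisfy $\#\mathcal T_L-\#\mathcal T_0\lesssim\sum_{\ell<L}\#\mathcal M_\ell$. Two meshes $\mathcal T,\mathcal T^*$ have a common refinement with at most $\#\mathcal T+\#\mathcal T^*-\#\mathcal T_0$ cells [16, 17].
- **(F2)** Under (G3), the Taylor–Hood pair is uniformly inf-sup stable in $H_0^1\times L_0^2$ [18]. A fixed velocity with nonzero flux through $\Gamma_S^\sigma$ controls the constant pressure. Hence velocities vanishing on $\Gamma\cup\Gamma_S^u$ control the whole pressure space.
- **(F3)** Let $M$ be positive definite, with $n$ nonzero blocks of fixed size and $M_{ii}\succeq\sum_{j\ne i}\|M_{ij}\|I$. A randomized algorithm constructs, with high probability, a symmetric operator that is spectrally equivalent to $M^{-1}$ with absolute constants. Its construction and each application cost $O(n\log^Cn)$ operations [19].

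### 3.2. Optimality theory for uniformly stable problems

Consider the following properties, for every mesh $\mathcal T$ and every refinement $\mathcal T'$ of it.

- **(A1)** The form $\mathcal A$ is uniformly bounded on $X$ and uniformly inf-sup stable on $X_{\mathcal T}$.
- **(A2)** For $z,z'\in X_{\mathcal T}$ and $\mathcal S\subset\mathcal T$, we have $|\eta_{\mathcal T}(z;\mathcal S)-\eta_{\mathcal T}(z';\mathcal S)|\le C_1\|z-z'\|_X$.
- **(A3)** For $z\in X_{\mathcal T}$, the indicators on $\mathcal T\cap\mathcal T'$ agree on both meshes, and $\eta_{\mathcal T'}(z;\mathcal T'\setminus\mathcal T)^2\le2^{-1/d}\eta_{\mathcal T}(z;\mathcal T\setminus\mathcal T')^2$.
- **(A4)** There is a set $\mathcal R$ with $\mathcal T\setminus\mathcal T'\subset\mathcal R\subset\mathcal T$, such that $\#\mathcal R\lesssim\#\mathcal T'-\#\mathcal T$ and $\|x_{\mathcal T'}-x_{\mathcal T}\|_X\lesssim\eta_{\mathcal T}(\mathcal R)$.
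- **(A5)** $\|x-x_{\mathcal T}\|_X+\operatorname{osc}_{\mathcal T}\eqsim\eta_{\mathcal T}$.

Properties (A1) and (A5) give $\eta_{\mathcal T}\eqsim\mathcal E(\mathcal T)$. Since $\mathcal E$ decreases under refinement, $\eta_{\mathcal T'}\lesssim\eta_{\mathcal T}$.

**Theorem 3.1.** *Assume (A1)–(A5).*

*(i) If nested meshes satisfy $\eta_\ell(\mathcal T_\ell\setminus\mathcal T_{\ell+1})\ge\vartheta\eta_\ell$ with $\vartheta>0$, then $\eta_{\ell+j}\le C2^{-sj}\eta_\ell$. Here $C,s>0$ depend only on $\vartheta$ and the constants in (A1)–(A5).*

*(ii) There is a constant $\theta_*\in(0,1]$ such that, for $\theta\le\theta_*/2$ and $\delta\le\theta/(4C_1)$, Algorithm 2.2 stops with*
$$L\lesssim\log(2+\eta_0/\varepsilon),\qquad\|x-\tilde x_L\|_X\lesssim\varepsilon,\qquad\#\mathcal T_L-\#\mathcal T_0\lesssim\sum_{j\ge0}N(c2^j\varepsilon).$$

*Proof.* (i) The Galerkin projections $P_j$ onto $X_j$ satisfy $\|P_j\|\le K$ and $P_iP_j=P_{\min(i,j)}$. Their adjoints $P_j^*$ in $X$ have the same properties. Put $\kappa=(1-K^{-2})^{1/2}<1$. If $P_i^*a=a$ and $P_i^*b=0$, then $\|a\|_X\le K\|a+tb\|_X$ for all real $t$. Thus $|(a,b)_X|\le\kappa\|a\|_X\|b\|_X$, and
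$$\|a+b\|_X^2\le(1+\kappa)(\|a\|_X^2+\|b\|_X^2).$$

Let $e_j=x_{j+1}-x_j$ and $z_j=(P_{j+1}^*-P_j^*)e_j$, and let sums run over $\ell\le j<\ell+2^n$. Halving the index range $n$ times, as in the Gurariĭ–James estimate for bases [20], gives
$$\Big\|\sum z_j\Big\|_X^2\le(1+\kappa)^n\sum\|z_j\|_X^2\le4K^2(1+\kappa)^n\sum\|e_j\|_X^2.$$
Since $\sum\|e_j\|_X^2=(x-x_\ell,\sum z_j)_X$, we obtain the quasi-orthogonality of [8],
$$\sum\|e_j\|_X^2\le4K^2(1+\kappa)^n\|x-x_\ell\|_X^2\lesssim(1+\kappa)^n\eta_\ell^2.$$

By (A2) and (A3),
$$\eta_{j+1}\le\big(1-(1-2^{-1/d})\vartheta^2\big)^{1/2}\eta_j+C_1\|e_j\|_X.$$
Summation yields $\sum\eta_j^2\lesssim(1+\kappa)^n\eta_\ell^2$. As $\eta_{\ell+2^n}\lesssim\eta_j$ for every $j$ in the sum, we have $\eta_{\ell+2^n}^2\lesssim((1+\kappa)/2)^n\eta_\ell^2$. A fixed number of steps therefore halves the estimator, which proves (i).

(ii) Suppose that $\eta_{\mathcal T'}\le\eta_{\mathcal T}/2$. Then (A2)–(A4) give $\eta_{\mathcal T}\le\eta_{\mathcal T'}+C\eta_{\mathcal T}(\mathcal R)$. Hence $\eta_{\mathcal T}(\mathcal R)\ge\theta_*\eta_{\mathcal T}$ for a constant $\theta_*$.

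Before termination, the estimators of $x_\ell$ and $\tilde x_\ell$ differ by at most $\theta\tilde\eta_\ell/4$ on any set of cells. It follows that $\eta_\ell\ge3\varepsilon/4$, that (i) applies with $\vartheta=\theta/2$, and that any set with $\eta_\ell(\mathcal R)\ge\theta_*\eta_\ell$ satisfies the criterion of step 3. The bound on $L$ follows from (i), and the error bound from (A2) and (A5).

Let $\mathcal T'$ be a common refinement, as in (F1), of $\mathcal T_\ell$ and a mesh realizing $N(c\eta_\ell)$. For small $c$ we have $\eta_{\mathcal T'}\le\eta_\ell/2$, and so
$$\#\mathcal M_\ell\le\#\mathcal R\lesssim N(c\eta_\ell).$$
By (i), each interval $[2^{j-1}\varepsilon,2^j\varepsilon)$ contains boundedly many $\eta_\ell$. Summing over $\ell<L$ and using (F1) completes the proof. ∎

### 3.3. Stability on locally refined meshes

On an adaptive mesh, $h$ may be far below $\sqrt k$ on one part of $\Gamma$ and far above it on another. The next lemma treats both regimes together.

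Fix a face $\Gamma_i$ and an adjacent side $\Omega_\star$, which is either $\Omega_S$ or a block. Let $Z$ consist of the scalar continuous piecewise polynomials of degree $r$ on $\Omega_\star$ that vanish on its Dirichlet boundary and on the other faces of $\Gamma$. We write $|\cdot|_{1/2}$ for the Gagliardo seminorm.

**Lemma 3.2.** *For $0<t\le1$, $m\in M_{\mathcal T}$ and $\phi\in H^{1/2}(\Gamma_i)$,*
$$\|m\|_{\Gamma_i}\lesssim S_t(m)+t^{1/2}|\phi|_{1/2,\Gamma_i}+\|\phi-m\|_{\Gamma_i},\qquad S_t(m):=\sup_{z\in Z}\frac{(m,z)_{\Gamma_i}}{(t\|\nabla z\|^2+\|z\|_{\Gamma_i}^2)^{1/2}}.$$
*The same holds for $m\in L^2(\Gamma_i)$ if $Z$ is replaced by its $H^1$ counterpart.*

*Proof.* Let $\Gamma^f$ be the union of the facets of $\Gamma_i$ with diameter at most $t$, and let $\Gamma^c$ be the rest.

We first associate with each $\xi\in\Gamma^f$ a function $b\in Z$ satisfying
$$0\le b\le1,\qquad|\nabla b|\lesssim t^{-1},\qquad\operatorname{supp}b\subset B(\xi,Ct),\qquad\int_{\Gamma_i}b\gtrsim t^{d-1}.$$
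Shape regularity implies $h_{T'}\lesssim h_T+\operatorname{dist}(T,T')$, so all cells meeting $B(\xi,t)$ have diameter $\lesssim t$. Choose a ball $B(\xi',4ct)\subset B(\xi,t)$ that is centered on $\Gamma_i$ and avoids $\partial\Omega_\star\setminus\Gamma_i$. If an interface facet of diameter at least $ct$ meets $B(\xi',ct)$, let $b$ be the hat function of its inner vertex. Otherwise, let $b$ be the piecewise linear interpolant of $(1-|\cdot-\xi'|/(4ct))_+$, which is at least $1/2$ on $\Gamma_i\cap B(\xi',ct)$.

Take a maximal $t$-separated set $\{\xi_j\}\subset\Gamma^f$, with associated functions $b_j$. The sets $B_j=\Gamma_i\cap B(\xi_j,Ct)$ cover $\Gamma^f$ with bounded overlap. Let $\bar\phi_j$ be the $b_j$-weighted mean of $\phi$. Jensen's inequality gives $\|\phi-\bar\phi_j\|_{B_j}^2\lesssim t|\phi|_{1/2,B_j}^2$, and therefore
$$\|m\|_{\Gamma^f}^2\lesssim\|\phi-m\|_{\Gamma_i}^2+t|\phi|_{1/2,\Gamma_i}^2+t^{1-d}\sum_j(m,b_j)_{\Gamma_i}^2.$$
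Testing with $z=\sum_j(m,b_j)_{\Gamma_i}b_j$ shows that the last term is $\lesssim S_t(m)^2$. This also proves the continuous version, where we take $\Gamma^f=\Gamma_i$ and omit the interpolation.

To treat $\Gamma^c$, let $\Theta$ be the sum of the hat functions of the inner vertices of $\Gamma_i$ under (M1), and let $\Theta=1$ under (M2). In both cases, $\Theta m$ is the trace of an element of $Z$, and $(m,\Theta m)_F\gtrsim\|m\|_F^2$ on every facet.

Let $z\in Z$ equal $\Theta m$ at the Lagrange nodes in $\overline{\Gamma^c}$ and vanish at all other nodes. Every cell in its support has diameter $\gtrsim t$. Hence
$$t\|\nabla z\|^2+\|z\|_{\Gamma_i}^2\lesssim\|m\|_{\Gamma^c}^2,\qquad(m,z)_{\Gamma_i}\ge c\|m\|_{\Gamma^c}^2-C\|m\|_{\Gamma^c}\|m\|_{\Gamma^f}.$$
This gives $\|m\|_{\Gamma^c}\lesssim S_t(m)+\|m\|_{\Gamma^f}$. ∎

**Theorem 3.3.** *Property (A1) holds. The inf-sup condition also holds uniformly on $X$.*

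*Proof.* Boundedness follows from the Cauchy–Schwarz inequality. Let $z=(y,p,m)$ belong to $X_{\mathcal T}$ or $X$, and let $S=\sup\mathcal A(z,x')/\|x'\|_X$, with the supremum over the same space. Since $J$ is skew, Korn's inequality gives
$$D^2:=\|\nabla y\|^2+\|\beta^{1/2}u_\tau\|_\Gamma^2+\|w^{1/2}(\gamma y-m)\|_\Gamma^2\lesssim\mathcal A(z,z)\le S\|z\|_X.$$
By (F2) or its continuous counterpart, $\|p\|\lesssim S+D$.

It remains to bound $w^{1/2}\|m\|_{\Gamma_i}$. If $w<1$ on $\Gamma_i$, the adjacent block has a pressure boundary. The trace and Poincaré inequalities then give the bound $CD$.

If $w\ge1$, set $t=1/w$. Test with $v=\zeta\mathbf n$, where $\zeta\in Z$ on the Stokes side and all other test components vanish. Then
$$\mathcal A(z,x')=2(\nabla^su,\nabla^sv)-(p,\nabla\cdot v)+w(m_2+u_n-m_1,\zeta)_{\Gamma_i},$$
while $\|x'\|_X^2=w(t\|\nabla\zeta\|^2+\|\zeta\|_{\Gamma_i}^2)$. Thus $w^{1/2}S_t(m_2)\lesssim S+D$. Lemma 3.2 with $\phi=\psi$, together with the trace theorem, yields $w^{1/2}\|m_2\|_{\Gamma_i}\lesssim S+D$. Testing with $\chi\in Z$ on the Darcy side and taking $\phi=u_n$ bounds $m_1$ in the same way.

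Altogether, $\|z\|_X^2\lesssim S^2+D^2\lesssim S^2+S\|z\|_X$, so $\|z\|_X\lesssim S$. ∎

### 3.4. The error estimator

Where faces meet, the weights $w$ and $\beta$ act in different directions, and plain local averages need not be stable in $|\cdot|_W$. We therefore modify them. In the next two lemmas, $v$ stands for either component of an element of $Y$.

**Lemma 3.4.** *Let $\omega=\omega_T$ and $h=h_T$. Alternatively, for $d=2$ and small $h$, let $\omega$ be the part of a subdomain at distance between $h$ and $2h$ from a vertex of $\mathcal T_0$. Then there is a constant $v_\omega$ with*
$$h^{-2}\|v-v_\omega\|_\omega^2+|v_\omega|_{W,\omega}^2\lesssim\|\nabla v\|_\omega^2+|v|_{W,\omega}^2=:E(v;\omega).$$
*If $\omega$ has a side on the Dirichlet boundary, then $v_\omega=0$.*

*Proof.* Write $|v|_{W,\omega}^2=\sum_jw_j\|Q_jv\|_{G_j}^2$. There are boundedly many terms, the $G_j$ are sides of measure $\eqsim h^{d-1}$, and the $Q_j$ are orthogonal projections from a finite list determined by the face normals. Call $j$ *stiff* if $w_jh>1$. Count each Dirichlet side as an additional stiff index with $Q_j=I$.

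Let $\bar v$ be the mean of $v$ over $\omega$, and let $v_\omega$ be its orthogonal projection onto the common kernel of the stiff $Q_j$. Since the list is finite, the scaled trace and Poincaré inequalities give
$$h^{d-2}|\bar v-v_\omega|^2\lesssim\sum_{\text{stiff}}h^{d-2}|Q_j\bar v|^2\lesssim\|\nabla v\|_\omega^2+\sum_{\text{stiff}}h^{-1}\|Q_jv\|_{G_j}^2\lesssim E(v;\omega).$$
Hence $h^{-2}\|v-v_\omega\|_\omega^2+h^{-1}\|v-v_\omega\|_{G_j}^2\lesssim E(v;\omega)$ for every $j$. Stiff terms do not contribute to $|v_\omega|_{W,\omega}$. For the others,
$$w_j\|Q_jv_\omega\|_{G_j}^2\le2w_j\|Q_jv\|_{G_j}^2+2h^{-1}\|v-v_\omega\|_{G_j}^2\lesssim E(v;\omega).\qquad∎$$

**Lemma 3.5.** *There is a linear operator $\mathcal I$ from $Y$ into its finite element subspace such that*
$$h_T^{-2}\|v-\mathcal Iv\|_T^2+E(v-\mathcal Iv;T)\lesssim E(v;\omega_T).$$
*If $v$ is a piecewise polynomial of degree $r$ on $\omega_T$, then $\mathcal Iv=v$ on $T$.*

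*Proof.* For a Lagrange node $\nu$, let $\omega_\nu$ be the support of its basis function. Let $P_\nu$ project onto the continuous piecewise polynomials of degree $r$ on $\omega_\nu$, orthogonally with respect to
$$\|v\|_\nu^2=(\operatorname{diam}\omega_\nu)^{-2}\|v\|_{\omega_\nu}^2+|v|_{W,\omega_\nu}^2.$$
Set $(\mathcal Iv)(\nu)=(P_\nu v)(\nu)$, except at Dirichlet nodes, where the value is zero. The reproduction property is then immediate.

The weights and the projections $Q_j$ are constant on each facet. Equivalence of norms on polynomials therefore gives
$$h_T^{-2}\|\mathcal Iv\|_T^2+E(\mathcal Iv;T)\lesssim\sum_{\nu\in T}\|P_\nu v\|_\nu^2\le\sum_{\nu\in T}\|v\|_\nu^2.$$
The constant $v_{\omega_T}$ is reproduced on $T$, because it vanishes whenever $T$ has a Dirichlet node. Apply the last bound to $v-v_{\omega_T}$ and use Lemma 3.4. ∎

We extend $\mathcal I$ to $X$ by local $L^2$-stable Scott–Zhang projections [21] for $q$ and $m'$. From here to the end of this section, residuals are evaluated at $x_{\mathcal T}$, whose velocity is $u_{\mathcal T}$. Integration by parts gives
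$$\begin{aligned}\mathcal A(x-x_{\mathcal T},x')={}&\mathcal B(y')-(\nabla\cdot u_{\mathcal T},q)-(\rho_\tau,v_\tau)_\Gamma\\&-(\rho_\gamma,\gamma y')_\Gamma+(w(I-J)\rho_m,m')_\Gamma,\end{aligned}\tag{3.1}$$
where $\mathcal B(y')=\sum_T(\rho_T,y')_T-\sum_F(\rho_F,y')_F$.

Let $\hat\eta(T)$ be the indicator (2.3) with $h\nabla(\nabla\cdot u_{\mathcal T})$ replaced by $\nabla\cdot u_{\mathcal T}$, and each $h\nabla_\Gamma\rho$ replaced by $\rho$. For the Galerkin solution, differentiation loses no information.

**Lemma 3.6.** *We have $\eta_{\mathcal T}(T)\lesssim\hat\eta(T)\lesssim\eta_{\mathcal T}(\{T':T'\cap T\ne\emptyset\})$.*

*Proof.* The first bound is an inverse estimate. For the second, let $\rho$ be a piecewise polynomial on the cells, or on the interface facets, around a vertex $a$. Let $j_a(\rho)$ be the largest difference between the values of its pieces at $a$. With piecewise gradients,
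$$\|\rho\|_\infty\lesssim h\|\nabla\rho\|_\infty+j_a(\rho)+|(\rho,\varphi_a)|/(1,\varphi_a).\tag{3.2}$$
Write $\eta_a$ for the estimator on the cells containing $a$.

Across an interior Stokes facet with normal $\nu$, the jump of $\nabla u_{\mathcal T}$ has the form $b\otimes\nu$. The discrete pressure is continuous, so $|\rho_F|=|b+(b\cdot\nu)\nu|\ge|b|$. In $\Omega_D$, the gradient jump also has modulus $|\rho_F|$. By an inverse estimate, the one-sided gradients at $a$ within one subdomain differ by at most $Ch^{-d/2}\eta_a$.

Let $a$ be the inner vertex of an interface facet of $T$, and let $\rho\in\{\rho_\tau,\rho_\gamma\}$. The terms of $\rho$ that contain $w$ or $\beta$ are continuous on the face. Hence $j_a(\rho)\lesssim h^{-d/2}\eta_a$. Testing (3.1) with $\varphi_a$ in the tangential, normal and Darcy components gives $|(\rho,\varphi_a)_\Gamma|\lesssim h^{d/2-1}\eta_a$. Thus (3.2) yields, on the facets around $a$,
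$$\|\rho\|^2\lesssim h^2\|\nabla_\Gamma\rho\|^2+h^{-1}\eta_a^2.$$
This suffices, because the weights of these residuals in $\hat\eta^2$ are at most $h$.

The residual $\rho_m$ is continuous on the face and orthogonal to $\varphi_a$, so $\|\rho_m\|\lesssim h\|\nabla_\Gamma\rho_m\|$ on the same facets. Finally, apply (3.2) to $\nabla\cdot u_{\mathcal T}$ at a vertex of $T$ inside $\Omega_S$. The weighted mean vanishes, and $j_a\lesssim h^{-d/2}\eta_a$. Hence $\|\nabla\cdot u_{\mathcal T}\|_T\lesssim\eta_a$. ∎

**Theorem 3.7.** *The estimator (2.3) satisfies (A2)–(A5), uniformly in the material parameters.*

*Proof.* Property (A2) follows from inverse estimates, since $h/(1+\beta h)\le\min(h,1/\beta)$ and likewise for $w$. For (A3), bisection reduces every weight in (2.3) by at least the factor $2^{-1/d}$, and a coarse function has no jumps inside a coarse cell.

By Lemma 3.5 and the scaled trace inequality, each interface facet $F$ satisfies
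$$(h^{-1}+\beta)\|(v-\mathcal Iv)_\tau\|_F^2+(h^{-1}+w)\|\gamma(y'-\mathcal Iy')\|_F^2\lesssim\sum_{T\supset F}E(y';\omega_T).$$
Insert $x'-\mathcal Ix'$ in (3.1) and use Galerkin orthogonality. This gives
$$|\mathcal A(x-x_{\mathcal T},x')|\lesssim\Big(\sum_{T\in\mathcal S}\hat\eta(T)^2\Big)^{1/2}\|x'\|_X,$$
where $\mathcal S$ consists of the cells on which, or on whose interface facets, $x'\ne\mathcal Ix'$. Theorem 3.3 and Lemma 3.6 now give $\|x-x_{\mathcal T}\|_X\lesssim\eta_{\mathcal T}$. Also $\operatorname{osc}_{\mathcal T}\le\eta_{\mathcal T}$, since $\rho_T-f$ has degree at most $r-2$.

If $x'\in X_{\mathcal T'}$, every cell of $\mathcal S$ touches a refined cell, and $\mathcal A(x-x_{\mathcal T},x')=\mathcal A(x_{\mathcal T'}-x_{\mathcal T},x')$. Stability on $X_{\mathcal T'}$ then proves (A4), with $\mathcal R$ consisting of the refined cells and two layers of neighbors.

It remains to prove efficiency. Bubble functions supported inside one subdomain, or at a Neumann facet, bound the terms with $\rho_T$ and $\rho_F$ by the error and the oscillation [22]. These functions vanish on $\Gamma$, so no parameter enters. The terms $\|\nabla\cdot u_{\mathcal T}\|$ and $\|w^{1/2}\rho_m\|_\Gamma$ are bounded by the error, because they vanish for the exact solution.

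For $\rho_\gamma$, choose $x'=(y',0,0)$ supported in the two cells at $F$, with $v_\tau=0$ and with $\gamma y'$ equal to $\rho_\gamma$ times the facet bubble. Then $\|x'\|_X^2\lesssim(h^{-1}+w)\|\rho_\gamma\|_F^2$ and $\|y'\|^2\lesssim h\|\rho_\gamma\|_F^2$. Equation (3.1) yields
$$\frac h{1+wh}\|\rho_\gamma\|_F^2\lesssim\sum_{T\supset F}\big(\|x-x_{\mathcal T}\|_{X(T)}^2+h^2\|\rho_T\|_T^2\big).$$
A tangential bubble treats $\rho_\tau$ in the same way, with $\beta$ in place of $w$. Summation and Lemma 3.6 prove (A5). ∎

## 4. Computational complexity

Throughout this section, (G1)–(G3) hold, the interface space is (M1) or (M2), and $\theta,\delta$ are fixed as in Theorem 3.1.

### 4.1. Discrete preconditioners and total work

**Theorem 4.1.** *For $f\in L^2$, Algorithm 2.2 returns $\tilde x_L$ with*
$$\|x-\tilde x_L\|_X\lesssim\varepsilon,\qquad\#\mathcal T_L-\#\mathcal T_0\lesssim\sum_{j\ge0}N(c2^j\varepsilon).$$
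*In particular, if $N(t)\le(A/t)^{1/s}$ for all $t>0$, then $\#\mathcal T_L-\#\mathcal T_0\le C_s(A/\varepsilon)^{1/s}$.*

*Suppose moreover that data integrals over a cell have unit cost and that the randomized constructions in (F3) succeed. Then the total number of arithmetic operations is at most*
$$C\,\#\mathcal T_L\,\log^C(\#\mathcal T_L)\,\log^2(2+\|f\|/\varepsilon).$$
*All constants are independent of $\mu$, $k$ and $\alpha$.*

*Proof.* The first part follows from Theorems 3.1, 3.3 and 3.7.

Changing the signs of the test components $\chi$, $q$ and $m_2'$ makes (2.1) symmetric. In the nodal basis, the velocity part of (2.2) is uniformly equivalent to
$$\sum_{T\subset\Omega_S}h_T^{d-2}\sum_{\nu,\nu'\in T}|u(\nu)-u(\nu')|^2+\sum_{F\subset\Gamma}|F|\sum_{\nu\in F}\big(\beta|u(\nu)_\tau|^2+w|u(\nu)_n|^2\big).$$
The matrix of this form satisfies the condition in (F3). So does the analogous matrix for $\psi$, while the blocks for $p$ and $m$ are equivalent to diagonal matrices.

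By Theorem 3.3, MinRes with the resulting block-diagonal preconditioner converges at a uniform rate. Its preconditioned residual norm is uniformly equivalent to the algebraic error. Since $\|x_\ell\|_X+\eta_0\lesssim\|f\|$, both the number of levels and the number of iterations per level are $\lesssim\log(2+\|f\|/\varepsilon)$. Assembly, estimation, marking and refinement cost $O(\#\mathcal T_L\log\#\mathcal T_L)$ per level. ∎

### 4.2. A uniform rate in two and three dimensions

Theorem 4.1 compares the solver with the best meshes. We now show that these meshes do not deteriorate with the parameters.

**Theorem 4.2.** *There is $s_0>0$, independent of the material parameters, such that $N(\varepsilon)\lesssim(\|f\|/\varepsilon)^{1/s_0}$ for all $f\in L^2$. If $d=2$, every disc $B_R$ of radius $R$ satisfies*
$$\|x\|_{X(B_R)}\lesssim R^\lambda\|f\|,\qquad\lambda=\min(s_0,1/4).\tag{4.1}$$

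*Proof.* The $j$-fold uniform bisections $\mathcal U_j$ of $\mathcal T_0$ satisfy Theorem 3.1(i) with $\vartheta=1$. Hence
$$\|x-x_{\mathcal U_j}\|_X+\operatorname{osc}_{\mathcal U_j}\lesssim2^{-s_0j}\|f\|.$$
Since $\#\mathcal U_j=2^j\#\mathcal T_0$, the first claim follows.

For (4.1) we may assume $R\le1$. Choose $\mathcal U_j$ with mesh size $h\eqsim R^{1/2}$. Each term of $\|x_{\mathcal U_j}\|_X^2$ is a constant weight times the squared $L^2$ norm of a polynomial on a cell or an edge. The disc occupies a fraction $\lesssim R/h$ of each of them. Therefore
$$\|x\|_{X(B_R)}\le\|x-x_{\mathcal U_j}\|_X+\|x_{\mathcal U_j}\|_{X(B_R)}\lesssim\big(h^{2s_0}+(R/h)^{1/2}\big)\|f\|.\qquad∎$$

### 4.3. The full rate in two dimensions

Let $d=2$. Let $\varrho$ be the distance to the set of vertices of $\mathcal T_0$ on $\partial\Omega_S\cup\partial\Omega_D$, and put $A_R=\{R\le\varrho\le2R\}$. Sobolev norms are taken on each subdomain separately. With $\partial_s$ the derivative along $\Gamma$, define
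$$[x]_{j,\omega}^2=|y|_{H^{j+1}(\omega)}^2+|p|_{H^j(\omega)}^2+|\partial_s^jy|_{W,\omega}^2.$$

**Lemma 4.3.** *If $\|f\|_{H^{r-1}}\le1$, then $[x]_{j,A_R}\lesssim R^{\lambda-j}$ for $0\le j\le r$.*

*Proof.* Cover $A_R$ by boundedly many discs of radius $\eqsim R$ whose doubles lie in $\{\varrho\le4R\}$. Choose them so that each double either is interior to a subdomain, or is centered on one straight boundary piece of a single type and meets no other piece.

Rescale a doubled disc $B$ of radius $R'$ to the unit disc. This replaces $y,p,f$ by $y(R'\cdot)$, $R'p(R'\cdot)$, $R'^2f(R'\cdot)$, and it replaces $w,\beta$ by $R'w,R'\beta$. The local norm (2.2) is unchanged, and the new data have $H^{r-1}$ norm $\lesssim R$. By (4.1), it suffices to prove in the scaled variables that
$$[x]_{j,B/2}\lesssim\|x\|_{X(B)}+\|f\|_{H^{r-1}(B)}\qquad(0\le j\le r).\tag{4.2}$$
If $B$ does not meet $\Gamma$, this is classical local regularity for the Stokes or Poisson equation, and no parameter occurs.

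Otherwise, place $B$ in the square $(-1,1)^2$, with the interface as its midline. Give the square outer boundary conditions satisfying (G1) and including a pressure boundary. Theorem 3.3 then holds there for all $w>0$ and $\beta\ge0$.

Let $\zeta$ be a smooth cutoff supported in $B$, and let $z=D_sx$ be a tangential difference quotient. Locally, $z$ solves the equations with data $D_sf$. All interface terms commute with multiplication by $\zeta$. Thus $\mathcal A(\zeta z,x')-\mathcal A(z,\zeta x')$ consists of volume integrals of $\nabla\zeta$ times products of the following types:
$$(D_sy)\nabla y',\qquad(D_su)q,\qquad(D_s\nabla y)y',\qquad(D_sp)v.$$
In the last two types, and in $(D_sf,\zeta y')$, move $D_s$ to the other factors. This yields
$$|\mathcal A(\zeta z,x')|\lesssim\big(\|x\|_{X(B)}+\|f\|_B\big)\|x'\|_X.$$
Theorem 3.3 now bounds $\|\zeta\partial_sx\|_X$. Repeating the argument $r$ times on shrinking discs bounds $\|\partial_s^jx\|_{X(B/2)}$, for $j\le r$, by the right-hand side of (4.2).

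The equations in the two half discs give
$$\partial_n^2\psi=-\partial_s^2\psi-f,\qquad\partial_n^2u_n=-\partial_s\partial_nu_\tau,$$
$$\partial_n^2u_\tau=\partial_sp-\partial_s^2u_\tau-f_\tau,\qquad\partial_np=f_n+\partial_s^2u_n-\partial_s\partial_nu_\tau.$$
Hence $\partial_n(\nabla y,p)$ is a parameter-free linear combination of $\partial_s(\nabla y,p)$ and $f$. Induction on the number of normal derivatives proves (4.2). ∎

**Theorem 4.4.** *Let $d=2$ and let $f\in H^{r-1}$ on each subdomain. Then, uniformly in the material parameters,*
$$N(\varepsilon)\lesssim\big(\|f\|_{H^{r-1}}/\varepsilon\big)^{2/r}.$$
*The same bound holds for the number of cells added by Algorithm 2.2.*

*Proof.* Normalize $\|f\|_{H^{r-1}}=1$. Let $t>0$ be small, and set $\nu=\lambda/(2r)$ and $R=t^{1/\nu}$. Following the usual grading construction [23], refine until every cell satisfies
$$h_T\le t\min_T\max(\varrho,R)^{1-\nu}.$$
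A cell of size $h$ that violates this condition has $h>R$ and lies where $\varrho\lesssim(h/t)^{1/(1-\nu)}$. One generation contains $\lesssim h^{-2}\min\{1,(h/t)^{2/(1-\nu)}\}$ such cells. The sum over all generations is $\lesssim t^{-2}$, so by (F1) the resulting mesh $\mathcal T$ has $\lesssim t^{-2}$ cells.

Around each vertex defining $\varrho$, take a smooth radial cutoff $\zeta$ that equals one on $B_R$ and vanishes outside $B_{2R}$. Let $y_\omega$ collect the constants of Lemma 3.4 on the annulus. There, replace $x$ by $\bar x$, where
$$\bar y=y-\zeta(y-y_\omega),\qquad\bar p=(1-\zeta)p,\qquad\bar m=\gamma\bar y.$$
The Dirichlet conditions are preserved. Since $y_\omega$ is constant, its interface energy on $B_{2R}$ is twice that on the annulus. Lemma 3.4 and (4.1) therefore give $\|x-\bar x\|_X\lesssim R^\lambda=t^{2r}$.

By the product rule and Lemma 3.4, $\bar x$ obeys the bounds of Lemma 4.3 on the sets $A_{2^iR}$, $i\ge0$. Its seminorm $[\cdot]_r$ vanishes where $\varrho<R$.

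Let $z\in X_{\mathcal T}$ be the Lagrange interpolant of $\bar x$, with $\bar m$ interpolated face by face. Interpolation on an edge commutes with the constant weights and with taking normal and tangential parts. Since $2r\nu=\lambda$,
$$\|\bar x-z\|_X^2\lesssim\sum_Th_T^{2r}[\bar x]_{r,T}^2\lesssim t^{2r}\sum_i(2^iR)^{2r-\lambda}[\bar x]_{r,A_{2^iR}}^2\lesssim t^{2r}\sum_i(2^iR)^\lambda\lesssim t^{2r}.$$
Here $i$ ranges over the indices for which $A_{2^iR}$ meets the domain. Finally, $h_T\lesssim t$ implies $\operatorname{osc}_{\mathcal T}\lesssim t^r$. Thus $\mathcal E(\mathcal T)\lesssim t^r$ with $\lesssim t^{-2}$ cells, which proves the bound for small $\varepsilon$. The remaining range follows from the monotonicity of $N$ and $\mathcal E(\mathcal T_0)\lesssim1$. Theorem 4.1 gives the last assertion. ∎

### 4.4. The interface pressure in the fractional norm

The norm (2.2) weights $p_D$ by powers of $k$. A local post-processing recovers the control of the interface pressure without such a factor, as in [1].

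Fix a face $\Gamma_i$, and let $\zeta\in H^1(\Omega_S)$ vanish on $\Gamma_S^u$ and on the other faces of $\Gamma$. Let $\mathcal J$ be a Scott–Zhang operator that preserves these conditions and computes its remaining nodal values on $\overline{\Gamma_i}$ from facets of $\Gamma_i$. With the stress $\sigma_{\mathcal T}$ and the first component $g_{\mathcal T}$ of $w(Jm+\rho_m)$, both evaluated at $x_{\mathcal T}$, define a piecewise polynomial $\hat p$ by
$$\mu^{-1/2}(\hat p,\zeta)_{\Gamma_i}=(g_{\mathcal T},\mathcal J\zeta)_{\Gamma_i}-\big((\sigma_{\mathcal T}\mathbf n)_n,\zeta-\mathcal J\zeta\big)_{\Gamma_i}.$$

**Proposition 4.5.** *For all such $\zeta$, we have $\mu^{-1/2}|(p_D-\hat p,\zeta)_{\Gamma_i}|\lesssim\eta_{\mathcal T}\|\nabla\zeta\|$.*

*Proof.* Test the continuous problem with $\zeta\mathbf n$ and the discrete problem with $(\mathcal J\zeta)\mathbf n$. Integration by parts gives
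$$\mu^{-1/2}(p_D-\hat p,\zeta)_{\Gamma_i}=\mathcal B\big((\zeta-\mathcal J\zeta)\mathbf n,0\big)-\big(\sigma-\sigma_{\mathcal T},\nabla(\zeta\mathbf n)\big),$$
where $\sigma$ is the exact scaled stress. The approximation property of $\mathcal J$ bounds the first term, and (A5) bounds the second. ∎

If $\Gamma$ is a single face whose closure avoids $\overline{\Gamma_S^u}$, this is an estimate in the dual of $H^{1/2}(\Gamma)$.

## 5. Conclusions and outlook

Under (G1)–(G3), parameter-robustness extends from the linear solver to the complete computation. The estimator is uniformly reliable and efficient, and the adaptive meshes attain the optimal rate. In two dimensions, with smooth normalized data and the cost model of Theorem 4.1, the accuracy $\varepsilon$ costs $O(\varepsilon^{-2/r})$ operations up to logarithmic factors, for all admissible $\mu$, $k$ and $\alpha$.

Several questions remain open. In three dimensions the solver attains the best available rate, but we have not identified that rate beyond the uniform lower bound $s_0$. The norm weights $\nabla p_D$ by $(k/\mu)^{1/2}$, so we do not obtain uniform relative accuracy for a very small Darcy velocity. The constants depend on the geometry, and permeability jumps inside a block are not covered. Finally, the method has not been tested numerically, and removing the logarithms from the work bound would require nested iteration and a robust local multigrid analysis.

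## References

1. W. M. Boon, T. Koch, M. Kuchta, K.-A. Mardal, *Robust monolithic solvers for the Stokes–Darcy problem with the Darcy equation in primal form*, SIAM J. Sci. Comput. 44 (2022), B1148–B1174.
2. M. Kuchta, *Domain decomposition solvers for operators with fractional interface perturbations*, arXiv:2211.15308.
3. W. M. Boon, X. Hu, X. Wang, *Parameter-robust preconditioners for the Stokes–Darcy coupled problem without fractional operators*, arXiv:2501.06369.
4. E. Henríquez, M. Kuchta, J. J. Lee, S. Rhebergen, *Preconditioning of a hybridizable discontinuous Galerkin method for the coupled Stokes–Darcy system*, arXiv:2604.22641.
5. I. Babuška, G. N. Gatica, *A residual-based a posteriori error estimator for the Stokes–Darcy coupled problem*, SIAM J. Numer. Anal. 48 (2010).
6. M. Cui, N. Yan, *A posteriori error estimate for the Stokes–Darcy system*, Math. Methods Appl. Sci. 34 (2011).
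7. C. Carstensen, M. Feischl, M. Page, D. Praetorius, *Axioms of adaptivity*, Comput. Math. Appl. 67 (2014).
8. M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp. 91 (2022).
9. R. Verfürth, *Robust a posteriori error estimators for a singularly perturbed reaction-diffusion equation*, Numer. Math. 78 (1998).
10. R. Stevenson, *The uniform saturation property for a singularly perturbed reaction-diffusion equation*, Numer. Math. 101 (2005).
11. J. Schöberl, W. Zulehner, *Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl. 29 (2007).
12. M. Discacciati, A. Quarteroni, A. Valli, *Robin–Robin domain decomposition methods for the Stokes–Darcy coupling*, SIAM J. Numer. Anal. 45 (2007).
13. E. Burman, *Projection stabilization of Lagrange multipliers for the imposition of constraints on interfaces and boundaries*, Numer. Methods Partial Differential Equations 30 (2014).
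14. M. Feischl, M. Karkulik, J. M. Melenk, D. Praetorius, *Quasi-optimal convergence rate for an adaptive boundary element method*, SIAM J. Numer. Anal. 51 (2013).
15. R. Stevenson, *Optimality of a standard adaptive finite element method*, Found. Comput. Math. 7 (2007).
16. R. Stevenson, *The completion of locally refined simplicial partitions created by bisection*, Math. Comp. 77 (2008).
17. J. M. Cascón, C. Kreuzer, R. H. Nochetto, K. G. Siebert, *Quasi-optimal convergence rate for an adaptive finite element method*, SIAM J. Numer. Anal. 46 (2008).
18. D. Boffi, F. Brezzi, M. Fortin, *Mixed Finite Element Methods and Applications*, Springer, 2013.
19. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, Proc. STOC, 2016.
20. R. C. James, *Super-reflexive spaces with bases*, Pacific J. Math. 41 (1972).
21. L. R. Scott, S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. 54 (1990).
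22. R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, 2013.
23. F. D. Gaspoz, P. Morin, *Convergence rates for adaptive finite elements*, IMA J. Numer. Anal. 29 (2009).
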